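\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1}:}
\newcommand{\defn}[1]{\underline{#1}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ourprob}{\textsc{Connectivity Scheduling}}
\DeclareMathOperator{\polylog}{polylog}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}

\title{Spanning Trees With Edge Conflicts:\\ When the Logarithm Can Be Made Additive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In {\ourprob}, the task is to pick a spanning tree of an $n$-node link graph and to split its links into as few feasible sets as possible, where feasibility is given by a (possibly fractional) conflict graph on the links. Halld\'orsson, Kortsarz, Mitra and Tonoyan showed how to use $O(\rho\chi\log n)$ sets, where $\chi$ is the optimum and $\rho$ is the inductive independence of the conflict graph under a given ordering.

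For ordinary (unweighted) conflict graphs, we give a deterministic algorithm that uses $O(\rho\chi+\log n)$ sets. Its approximation ratio is $O(\rho+\log n)$, and $O(\log n/\log\log n)$ when $\rho$ is constant. The latter ratio is optimal already for 2-simplicial conflict graphs, unless 3SAT has subexponential algorithms.

For fractional conflict graphs, the same guarantees hold with $\rho$ replaced by a parameter $\tau\ge\rho$ that also accounts for the accumulation of weak interference. This beats the ratio $O(\rho\log n)$ whenever $\tau=o(\rho\log n)$. Some such condition is needed: unless NP has randomized quasi-polynomial algorithms, the general fractional problem is hard to approximate within $\Omega(\rho\log n)$, for $\rho$ ranging from a large constant to $2^{\log^{1-\epsilon}n}$.
\end{abstract}

\section{Introduction}

A wireless network stays connected by repeatedly activating the links of a spanning tree. Links that interfere must take turns, so the throughput of the tree depends on how many time slots it needs. The tree and its schedule should therefore be chosen together.

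Halld\'orsson, Kortsarz, Mitra and Tonoyan~\cite{HKMT18} formulated this task, under the name {\ourprob}, without any reference to geometry. The usable links form an arbitrary graph, and interference is described by a second graph, possibly weighted, whose vertices are the links. Their main theorem is that a greedy algorithm achieves an $O(\rho\log n)$-approximation, where $\rho$ is the inductive independence of the second graph; see also the journal version~\cite{HKMT21}. We are not aware of any later improvement of this ratio. They also showed that the dependence on $\rho$ cannot be much better than linear.

In the standard interference models, however, $\rho$ is a constant. The whole loss is then the logarithm, which comes from a set cover argument. This leads to the question that we study.
\begin{quote}
\emph{Must the length of the schedule be multiplied by $\log n$?}
\end{quote}
The answer depends on how interference adds up. If conflicts are pairwise, the logarithm can be paid once, as an additive term. If many weak transmissions can combine to block a link, it is in general a true factor.

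\mypar{Our Results}
Let $\chi$ be the optimal number of slots. With logarithms to base 2, define
\[
 g(z)\;=\;z+\frac{\log n}{\log\bigl(2+(\log n)/z\bigr)}\qquad (z\ge1).
\]
Our main result (Thm.~\ref{thm:main}) is a deterministic polynomial-time algorithm that uses
\[
 O(g(\tau\chi))\;\le\;O(\tau\chi+\log n)
\]
slots, and whose approximation ratio is $O(g(\tau))$. The parameter $\tau$ is defined below. It equals $\rho$ for ordinary conflict graphs, and it is $O(\rho)$ whenever the nonzero weights are bounded below by a constant. For all such instances the bounds compare as follows.
\begin{center}
\begin{tabular}{lll}
\hline
 & \cite{HKMT18} & This paper\\
\hline
Number of slots & $O(\rho\chi\log n)$ & $O(\rho\chi+\log n)$\\
Ratio when $\rho\le(\log n)^{1-\epsilon}$ & $O(\rho\log n)$ & $O(\log n/\log\log n)$\\
Ratio when $\rho\chi\ge\log n$ & $O(\rho\log n)$ & $O(\rho)$\\
\hline
\end{tabular}
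\end{center}
For general fractional conflicts, our ratio is $o(\rho\log n)$ whenever $\tau=o(\rho\log n)$. We do not improve on~\cite{HKMT18} when $\tau=\Omega(\rho\log n)$.

Two hardness results show that these limits belong to the problem. First, on ordinary conflict graphs that are 2-simplicial, no ratio $o(\log n/\log\log n)$ is possible unless 3SAT can be solved in time $2^{O(N^\epsilon)}$ for every $\epsilon>0$ (Thm.~\ref{thm:graphhard}). Second, no ratio below a constant times $\tau$ is possible for $\rho\le\tau\le\rho\log n$ and $\rho$ between a large constant and $2^{\log^{1-\epsilon}n}$, unless NP has randomized quasi-polynomial algorithms (Thm.~\ref{thm:frachard}). Under this assumption and in this range of $\rho$, the ratio $O(\rho\log n)$ is thus optimal for unrestricted fractional conflicts.

\mypar{Definitions}
We use the model of~\cite{HKMT18}. The input has a connected \defn{link graph} $\calL=(V,L)$ with $n=|V|\ge2$, and a \defn{fractional conflict graph} $\calC=(L,W)$. The rational number $W(f,e)\ge0$ is the interference of link $f$ on link $e$, with $W(e,e)=0$. A set used as an argument of a matrix stands for summation, as in $W(S,e)=\sum_{f\in S}W(f,e)$. A set $S\subseteq L$ is \defn{feasible} if $W(S,e)\le1$ for every $e\in S$; subsets of feasible sets are feasible. A \defn{coloring} of a link set is a partition of it into feasible sets, called colors or slots. {\ourprob} asks for a spanning tree of $\calL$ and a coloring of its links with the minimum number $\chi$ of colors. Our algorithm allows parallel links, while our hard instances have none.

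As in~\cite{HKMT18}, an ordering $\prec$ of $L$ is part of the input. We write $e\prec I$ if $e$ comes before all links of $I$, and $I\prec e$ if it comes after all of them. The \defn{inductive independence} $\rho$ is the least number $\rho\ge1$ such that
\[
 W(e,I)+W(I,e)\le\rho\qquad\text{for every link $e$ and every feasible $I$ with } e\prec I .
\]
This says nothing about the interference that $e$ receives from earlier links. We only need to control the weak part of that interference. For $0<\delta\le1$, let
\[
 \sigma(\delta)=\max_{e\in L}\ \max_{\substack{I\text{ feasible}\\ I\prec e}}\ \sum_{f\in I:\ W(f,e)<\delta}W(f,e),
 \qquad\text{and let}\qquad
 \tau=\min_{0<\delta\le1}\Bigl(\frac{\rho}{\delta}+\sigma(\delta)\Bigr).
\]
We call $\tau$ the \defn{threshold independence}. Call $\delta$ a \defn{candidate} if it is 1 or a weight in $(0,1)$. Raising $\delta$ to the nearest candidate leaves $\sigma(\delta)$ unchanged, so the minimum is attained at a candidate.

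\mypar{Notable Instantiations}
\begin{itemize}
\item In an \defn{ordinary conflict graph}, the feasible sets are the independent sets of an undirected graph on $L$. We encode it by putting weight 2 on both directions of each edge. Then $\sigma(1)=0$, so $\tau=\rho$. Up to a factor of 4, $\rho$ is the usual inductive independence: the largest size of an independent set among the later neighbors of a link. It is constant in the disk and protocol models~\cite{HKV14}. The graph is \defn{$\eta$-simplicial} if the later neighbors of each link can be covered by $\eta$ cliques, in which case $\rho\le4\eta$.
\item If each nonzero weight of an earlier link on a later one is at least $\delta\in(0,1]$, then $\tau\le\rho/\delta$.
\item If no feasible set puts total weight more than $s$ on any link, then $\tau\le\rho+s$. The SINR model with linear power is of this kind once large weights are capped (Sec.~\ref{sec:sinr}).
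\end{itemize}

\mypar{Related Work}
Inductive independence goes back to~\cite{AADK02,YB12}. Hoefer, Kesselheim and V\"ocking~\cite{HKV14} introduced its weighted form and used it to write linear programs for weighted independent set and spectrum auctions. Their ratios for weighted conflicts are also a factor of $\log n$ larger than those for ordinary conflicts. Our linear program places constraints like theirs on the spanning tree polytope. We round it by the swap rounding of Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ10}, made deterministic with a concave pessimistic estimator as in Harvey and Olver~\cite{HO14}. The final coloring step is a version of a theorem of Bang-Jensen and Halld\'orsson~\cite{BH15}. These tools are known; our algorithmic contribution is to reduce the problem to them, through one system of constraints that covers both strong and weak conflicts.

Machine minimization with discrete intervals is a special case of {\ourprob} in which $\calC$ is an interval graph. There, randomized rounding~\cite{RT87} gives the ratio $O(\log n/\log\log n)$, and Chuzhoy and Naor~\cite{CN06} proved $\Omega(\log\log n)$-hardness. Nearly logarithmic hardness is known for vector scheduling~\cite{San21}, but a job there may use many resources, so no bound on $\rho$ is implied. Lee and Manurangsi~\cite{LM24} proved $\Omega(d)$-hardness for 2-CSPs of degree $d$ and for independent set in $d$-claw-free graphs. Their sampling argument, together with the FGLSS graph~\cite{FGLSS96}, is the starting point for Thm.~\ref{thm:frachard}. The new step there is to simulate degree $\rho\log n$ with inductive independence only $O(\rho)$.

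\mypar{Outline of the paper}
Sec.~\ref{sec:greedy} shows that the greedy algorithm does lose a logarithmic factor, so that a different method is needed. Sec.~\ref{sec:alg} presents our algorithm, and Sec.~\ref{sec:hard} the two hardness results. Sec.~\ref{sec:sinr} applies the algorithm to the SINR model, and Sec.~\ref{sec:open} lists what remains open.

\section{Greedy Loses a Logarithm}
\label{sec:greedy}

All of our lower bounds use instances of one simple form. A \defn{choice instance} consists of \emph{jobs}, each with its own nonempty set of \emph{options}, and an ordered conflict graph on the options. A \defn{selection} consists of one option from each job.

We turn a choice instance into a link graph as follows. Create a hub node, a node $v_J$ for each job $J$, and a node $u_o$ for each option $o$. If $o$ is an option of $J$, it is represented by the link $u_ov_J$. Each $u_o$ is also joined to the hub by a \emph{free} link, which neither causes nor receives interference. Free links come first in the ordering.

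Every spanning tree contains a selection, since it must reach each $v_J$. Conversely, a selection and the free links together form a spanning tree. Thus $\chi$ is the least number of colors needed for a selection. We may \emph{pad} the instance to any larger number of nodes by attaching leaves to the hub with free links. Free links do not affect $\rho$ or $\tau$.

On an ordinary conflict graph, the algorithm \textsc{Conn} of~\cite{HKMT18} forms one color per round. In each round it scans the links in the order $\prec$. It takes a link if the link conflicts with none taken in this round and closes no cycle with those taken so far. The following example adapts the classical bad instance for greedy load balancing~\cite{ANR95}.

\begin{observation}
There are 1-simplicial instances with $\chi=n^{\Omega(1)}$ on which \textsc{Conn} uses $\Omega(\chi\log n)$ colors.
\end{observation}

\begin{proof}
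Let $k\ge4$. For $j=1,\dots,k^2$, job $j$ has the options $(j,i)$ with $1\le i\le\lceil j/k\rceil$. Two options conflict if they have the same second coordinate. The options thus form $k$ disjoint cliques, and any ordering is 1-simplicial. We have $n=O(k^3)$. Also $\chi=k$, since every selection has at least $k$ options in some clique, and the options $(j,\lceil j/k\rceil)$ have exactly $k$ in each.

Order the options by decreasing $j$, and then by increasing $i$. Suppose that jobs $1,\dots,m$ remain at the start of a round. The round takes $(m,1),(m-1,2),\dots$ until it meets a job whose cliques are all occupied, and then all smaller jobs are blocked too. So the remaining jobs again form a prefix. While $m\ge k$, the round removes at most $\lceil m/k\rceil\le2m/k$ jobs. Since $1-2/k\ge\exp(-4/k)$, at least $(k/4)\ln k$ rounds pass before fewer than $k$ jobs remain.
\end{proof}

The algorithm of the next section uses $O(\chi)$ colors on these instances.

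\section{Rounding Algorithm}
\label{sec:alg}

We choose the whole tree first and color it afterwards. To this end we replace feasibility by a linear condition. A matrix $A:L\times L\to[0,2]$ with zero diagonal is a \defn{load matrix of width $w$}, where $w\ge1$, if
\begin{enumerate}
\item[(L1)] every set $S$ that satisfies $A(e,S)\le1$ for all $e\in S$ is feasible, and
\item[(L2)] $A(e,I)\le w$ for every link $e$ and every feasible set $I$.
\end{enumerate}

Fix $\delta\in(0,1]$. Call a pair of links $e\prec f$ \emph{heavy} if $\max\{W(e,f),W(f,e)\}\ge\delta$, and \emph{light} otherwise. A heavy pair is charged entirely to its earlier link. In a light pair, each link is charged the interference that it receives. That is, for $e\prec f$,
\[
 \bigl(A_\delta(e,f),\,A_\delta(f,e)\bigr)=
 \begin{cases}
 (2,\,0)&\text{if the pair is heavy,}\\
 \bigl(W(f,e),\,W(e,f)\bigr)&\text{if it is light.}
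 \end{cases}
\]

\begin{lemma}\label{lem:load}
$A_\delta$ is a load matrix of width $2\rho/\delta+\sigma(\delta)$.
\end{lemma}

\begin{proof}
Suppose that $A_\delta(e,S)\le1$ for all $e\in S$. Then $S$ contains no heavy pair, so $W(S,e)=A_\delta(e,S)\le1$ for all $e\in S$. This proves (L1).

For (L2), split $I\setminus\{e\}$ into the links after $e$ and those before $e$. Both parts are feasible. If $e\prec f$, then $A_\delta(e,f)\le(2/\delta)\bigl(W(e,f)+W(f,e)\bigr)$, so the first part contributes at most $2\rho/\delta$. If $f\prec e$, then either $A_\delta(e,f)=0$ or $A_\delta(e,f)=W(f,e)<\delta$, so the second part contributes at most $\sigma(\delta)$.
\end{proof}

Let $P$ be the spanning tree polytope of $\calL$, the convex hull of the incidence vectors $\one_T$ of its spanning trees. In polynomial time one can optimize over $P$ subject to additional explicit linear constraints, and one can write a rational point of $P$ as a convex combination of polynomially many trees~\cite{GLS88}. Our procedure is given as Alg.~\ref{alg:round}.

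\begin{algorithm}[ht]
\caption{\textsc{RoundConn}$(\calL,A)$}
\label{alg:round}
\begin{algorithmic}[1]
\STATE Minimize $z$ subject to $z\ge1$, $x\in P$, and $\sum_{f\in L}A(e,f)\,x_f\le z$ for all $e\in L$
\STATE Round $x$ to a spanning tree $T$, by Lemma~\ref{lem:round}
\STATE Partition $T$ into color classes, by Lemma~\ref{lem:color}
\RETURN $T$ and its coloring
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:round}
Given a solution $(x,z)$ of the linear program, one can find in deterministic polynomial time a spanning tree $T$ with $A(e,T)=O(g(z))$ for all $e\in T$.
\end{lemma}

\begin{proof}
Let $\theta=2+\lceil\log n\rceil/z$, and define
\[
 \Phi(y)=\sum_{e\in L}y_e\prod_{f\ne e}\Bigl(1+(\theta-1)\frac{A(e,f)}{2}\,y_f\Bigr).
\]
At $y=x$ each product is at most $\exp(\theta z/2)$. Since $\sum_ex_e=n-1$, we get $\Phi(x)\le n\exp(\theta z/2)$.

The polynomial $\Phi$ is multilinear with nonnegative coefficients. Hence, for $y\ge0$ and $e\ne f$, the function $\lambda\mapsto\Phi(y+\lambda(\one_f-\one_e))$ has degree at most two, and its coefficient of $\lambda^2$ is $-\partial_e\partial_f\Phi(y)\le0$. This function is therefore concave.

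We maintain a convex combination $y=\sum_i\mu_i\one_{T_i}$ of spanning trees, starting with $y=x$. Suppose that it has at least two terms. If $T_1=T_2$, merge these two terms. Otherwise, by symmetric basis exchange, there are $e\in T_1\setminus T_2$ and $f\in T_2\setminus T_1$ such that both $T_1-e+f$ and $T_2-f+e$ are spanning trees. Replacing $T_1$ by the former moves $y$ by $\mu_1(\one_f-\one_e)$. Replacing $T_2$ by the latter moves $y$ by $-\mu_2(\one_f-\one_e)$. By concavity, one of the two moves does not increase $\Phi$, and we make that move. Either move reduces $|T_1\setminus T_2|$, so the two terms merge after fewer than $n$ moves.

After polynomially many steps, a single tree $T$ remains, and $\Phi(\one_T)\le\Phi(x)$. By convexity, $\theta^a\le1+(\theta-1)a$ for $a\in[0,1]$. Thus every $e\in T$ satisfies $\theta^{A(e,T)/2}\le\Phi(\one_T)\le n\exp(\theta z/2)$, which gives
\[
 A(e,T)\le\frac{2\ln n+\theta z}{\ln\theta}=\frac{2z+2\ln n+\lceil\log n\rceil}{\ln\theta}=O(g(z)).\qedhere
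\]
\end{proof}

The rows of $A$ now have small sums over $T$, although its columns may not. This suffices for a coloring, as shown in~\cite{BH15}. We include a short proof, based on the reweighting idea that is also used for majority colorings~\cite{GKP17}.

\begin{lemma}\label{lem:color}
Let $Z=\max\{1,\max_{e\in T}A(e,T)\}$. In polynomial time, $T$ can be partitioned into at most $\lceil6Z\rceil$ classes so that $A(e,S)\le1$ for every class $S$ and every $e\in S$.
\end{lemma}

\begin{proof}
Restrict $A$ to $T\times T$, and let $\pi$ solve the linear system
\[
 \pi_e=1+\frac{1}{2Z}\sum_{f\in T}\pi_fA(f,e)\qquad(e\in T).
\]
The rows of $A/(2Z)$ sum to at most $1/2$, so the unique solution is $\pi=\sum_{j\ge0}(A^{\top}/2Z)^j\one$. In particular $\pi_e\ge1$ for all $e$. Summing the equations gives $\sum_e\pi_e\le2|T|$.

Define the symmetric weights $B(e,f)=\pi_eA(e,f)+\pi_fA(f,e)$. By the choice of $\pi$,
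\[
 B(e,T)\le Z\pi_e+2Z\pi_e=3Z\pi_e .
\]
Start with any assignment of $\lceil6Z\rceil$ colors. Its \emph{cost} is the sum of $B(e,f)$ over the unordered pairs of the same color, which is at most $\sum_e\pi_eA(e,T)\le2Z|T|$.

Suppose that some link $e$ has $A(e,S)>1$ in its own class $S$. Then $B(e,S)>\pi_e$. By averaging, some (possibly empty) class $S'$ has $B(e,S')\le\pi_e/2$. Moving $e$ to $S'$ lowers the cost by more than $1/2$. So no such link remains after at most $4Z|T|\le8|T|^2$ moves.
\end{proof}

We use three elementary properties of $g$: it is nondecreasing, $g(z)\le z+\log n$, and $g(z)/z$ is nonincreasing. The last holds because $g(z)/z=1+u/\log(2+u)$ for $u=(\log n)/z$, and this expression increases with $u$.

\begin{proposition}\label{prop:width}
Given a load matrix $A$ of width $w$, \textsc{RoundConn} runs in deterministic polynomial time and colors a spanning tree with $O(g(w\chi))$ colors. This number is $O(w\chi+\log n)$, and also $O(g(w))\cdot\chi$.
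\end{proposition}

\begin{proof}
An optimal tree $T^*$ is a union of $\chi$ feasible sets. By (L2), the pair $(\one_{T^*},w\chi)$ satisfies the linear program, so its optimum has $z\le w\chi$. Lemmas~\ref{lem:round} and~\ref{lem:color} then produce $O(g(w\chi))$ classes, which are feasible by (L1). Finally, $g(w\chi)\le w\chi+\log n$ and $g(w\chi)\le\chi\,g(w)$.
\end{proof}

\begin{theorem}\label{thm:main}
There is a deterministic polynomial-time algorithm for {\ourprob} that uses $O(g(\tau\chi))\le O(\tau\chi+\log n)$ colors, where $\tau$ is the threshold independence under the given ordering. Its approximation ratio is
\[
 O\left(\tau+\frac{\log n}{\log\bigl(2+(\log n)/\tau\bigr)}\right).
\]
For ordinary conflict graphs, these bounds hold with $\rho$ in place of $\tau$.
\end{theorem}

\begin{proof}
Run \textsc{RoundConn}$(\calL,A_\delta)$ for every candidate $\delta$, and keep the best result. By Lemma~\ref{lem:load}, all the results are valid, and for the best $\delta$ the matrix $A_\delta$ has width at most $2\tau$. Now apply Prop.~\ref{prop:width}, noting that $g(2z)\le2g(z)$.
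\end{proof}

The algorithm does not need to know $\rho$, $\tau$ or $\chi$. To compare it with \textsc{Conn}, write $\tau=(\rho\log n)/u$. Bernoulli's inequality gives $(2+u/\rho)^\rho\ge2+u$, and hence
\[
 g(\tau)\le\Bigl(\frac1u+\frac1{\log(2+u)}\Bigr)\rho\log n .
\]
So the ratio is $o(\rho\log n)$ whenever $\tau=o(\rho\log n)$. Running both algorithms gives the following.

\begin{corollary}\label{cor:both}
{\ourprob} has an $O(\min\{g(\tau),\,\rho\log n\})$-approximation algorithm on all fractional conflict graphs.
\end{corollary}

\section{Hardness of Approximation}
\label{sec:hard}

Both reductions map a 3SAT formula $\varphi$ of size $N$ to a choice instance, as defined in Sec.~\ref{sec:greedy}. In both, $\chi=1$ when $\varphi$ is satisfiable.

\mypar{Ordinary Conflict Graphs}
We first show that the additive term in Thm.~\ref{thm:main} is needed. The starting point is a standard consequence of the PCP theorem and expander walks (cf.~\cite{AFWZ95}).

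\begin{lemma}\label{lem:questions}
Given $\varphi$ and an integer $k\ge2$, one can construct in time $(Nk)^{O(1)}$ a nonempty set $Q$ of questions, a nonempty set of answers for each question, and a list of \emph{inconsistent} pairs of answers to distinct questions, with the following properties.
\begin{enumerate}
\item If $\varphi$ is satisfiable, then all questions can be answered without an inconsistent pair.
\item Otherwise, any way of answering at least $|Q|/k$ of the questions includes an inconsistent pair.
\end{enumerate}
\end{lemma}

\begin{proof}
The PCP theorem~\cite{AS98,ALMSS98} turns $\varphi$ in polynomial time into a 3SAT formula $\psi$. If $\varphi$ is satisfiable then so is $\psi$. Otherwise no assignment satisfies more than a $1-\gamma$ fraction of the clauses of $\psi$, where $\gamma>0$ is an absolute constant. Place on the clauses an explicit regular expander of constant degree whose nontrivial normalized eigenvalues are at most $\gamma/2$ in absolute value. At most a $(1-\gamma/2)^\ell$ fraction of its $\ell$-step walks stay inside any given set of density at most $1-\gamma$ (see~\cite{HLW06}). Choose $\ell=O(\log k)$ so that this fraction is less than $1/k$.

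The questions are the $\ell$-step walks. An answer picks one literal from each clause of the walk, with no two of them complementary. Two answers are inconsistent if they contain complementary literals. A satisfying assignment of $\psi$ gives the first property. For the second, answers without an inconsistent pair extend to one assignment that satisfies all clauses on their walks, so there are fewer than $|Q|/k$ of them.

If some walk has no answer, then $\varphi$ is unsatisfiable. In that case we output instead $2k$ questions with one answer each, all pairwise inconsistent.
\end{proof}

The reduction forces a selection to contain larger and larger sets of options, called states. The intended solution has at most one option in each state. We ask all questions afresh for each state, and each answer must also name the member of the state that might belong to the intended solution. The answer conflicts with all other members. If $\varphi$ is unsatisfiable, two inconsistent answers name the same member, and they can replace it to form a larger state.

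\begin{lemma}\label{lem:states}
Given $\varphi$ and $k\ge2$, one can construct in time $(Nk)^{O(k)}$ a choice instance with an ordinary, 2-simplicial conflict graph, such that $\chi=1$ if $\varphi$ is satisfiable and $\chi\ge k/2$ otherwise.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:questions}. We build a rooted tree of \defn{states}, each of which is a set of options. Begin with one job that has a single option $o_0$, and let $\{o_0\}$ be the root state. Process each state $S$ with $|S|<k$ as follows.
\begin{itemize}
\item For each $q\in Q$, create a job $(S,q)$. It has an option $(S,q,a,s)$ for each answer $a$ to $q$ and each $s\in S$. Make this option adjacent to all members of $S\setminus\{s\}$.
\item For each $s\in S$ and each inconsistent pair of answers $a,a'$ to questions $q,q'$, create the child state
\begin{equation}\label{eq:child}
 S'=(S\setminus\{s\})\cup\{(S,q,a,s),\ (S,q',a',s)\}.
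\end{equation}
\end{itemize}
There are no other edges. In particular, the two new options in (\ref{eq:child}) are not adjacent. Since $|S'|=|S|+1$, the tree of states has depth less than $k$. Each state gives rise to $(Nk)^{O(1)}$ options and children, which proves the time bound.

\emph{Structure.} Every state is a union of two (possibly empty) cliques. This is true of the root. If it is true of $S$, then it is true of $S\setminus\{s\}$. Both new options in (\ref{eq:child}) are adjacent to all of $S\setminus\{s\}$, so we can add one of them to each clique. Now let $\prec$ be the reverse of the order in which the options were created. The later neighbors of $(S,q,a,s)$ are exactly $S\setminus\{s\}$, and $o_0$ has none. So the graph is 2-simplicial.

\emph{Satisfiable case.} Fix answers $a(q)$, $q\in Q$, without an inconsistent pair. We select options from the root down, keeping the invariant that every state contains at most one selected option. First select $o_0$. When we reach a state $S$ with $|S|<k$, the jobs of all its members have been decided. Let $s^*$ be the selected member of $S$, or an arbitrary member if none is selected. For every $q$, select $(S,q,a(q),s^*)$. These options have no selected later neighbor.

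Consider a child $S'$ as in (\ref{eq:child}). If $s\ne s^*$, then neither new option is selected, and $S\setminus\{s\}$ contains at most one selected option. If $s=s^*$, then $S\setminus\{s\}$ contains none, and at most one new option is selected, because $a$ and $a'$ are inconsistent. The invariant is thus preserved. The final selection is independent, so $\chi=1$.

\emph{Unsatisfiable case.} Fix any selection $X$. It contains the root state. Suppose that it contains a state $S$ with $|S|<k$. For each $q$, the option of job $(S,q)$ in $X$ names a member of $S$. Some $s\in S$ is named for at least $|Q|/k$ questions. Two of the corresponding answers are inconsistent, so $X$ contains a child of $S$. By induction, $X$ contains a state of size $k$, and therefore a clique of size at least $k/2$.
\end{proof}

\begin{theorem}\label{thm:graphhard}
Consider {\ourprob} on ordinary conflict graphs given with a 2-simplicial ordering. No deterministic polynomial-time algorithm achieves
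\begin{enumerate}
\item[(a)] a constant ratio, unless $\mathrm{P}=\mathrm{NP}$;
\item[(b)] the ratio $(\log n)^{1-\epsilon}$ for a fixed $\epsilon\in(0,1)$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\polylog N})$;
\item[(c)] a ratio $o(\log n/\log\log n)$, unless 3SAT can be solved in time $2^{O(N^\epsilon)}$ for every $\epsilon>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:states}, an algorithm with ratio less than $k/2$ decides $\varphi$. For (a), take $k$ to be a large constant.

For (b) and (c) we have $k\le N$, and we pad the instance so that $\log n=\Theta(k\log N)$. For (b), take $k=\lceil(\log N)^{2/\epsilon}\rceil$. Then $n=2^{\polylog N}$ and $\log n=O(k^{1+\epsilon/2})$, so $(\log n)^{1-\epsilon}=o(k)$.

For (c), fix $\epsilon\in(0,1)$ and take $k=\lceil N^{\epsilon/2}\rceil$. Then $n=2^{O(N^\epsilon)}$ and $\log\log n=\Omega(\epsilon\log N)$. Hence $\log n/\log\log n=O(k/\epsilon)$, and the assumed ratio is $o(k)$.
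\end{proof}

\mypar{Fractional Conflict Graphs}
We next show that the term $\tau$ is needed, all the way up to $\rho\log n$.

A \emph{bipartite 2-CSP} is a bipartite multigraph whose vertices are variables and whose edges are constraints. Each variable has a set of labels, and each constraint has a nonempty set of satisfying pairs of labels. The PCP theorem and parallel repetition~\cite{Raz98} give an absolute constant $\gamma\in(0,1)$ with the following property. For every $r\ge1$, the formula $\varphi$ can be turned in time $N^{O(r)}$ into a bipartite 2-CSP with at most $8^r$ labels per variable. If $\varphi$ is satisfiable, then some labeling satisfies all constraints. Otherwise no labeling satisfies more than a $2^{-\gamma r}$ fraction of them.

The next lemma is the sampling argument of Lee and Manurangsi~\cite{LM24}. We give the proof because we need perfect completeness and a degree that grows with $N$.

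\begin{lemma}\label{lem:csp}
There is an absolute constant $C_0$ and a randomized algorithm that, given $\varphi$ and an integer $D\ge2$, outputs in time $N^{O(\log D)}$ a bipartite 2-CSP of maximum degree at most $20D$ with the following properties. If $\varphi$ is satisfiable, then so is the output. Otherwise, with probability at least $2/3$, the output has $m>0$ constraints and no labeling satisfies more than $C_0m/D$ of them.
\end{lemma}

\begin{proof}
Take the 2-CSP above with $r=\lceil(2/\gamma)\log(3D)\rceil$, and let $M$ be its number of constraints. Replace each variable by as many copies as its degree, so that each side has $M$ copies. Draw $DM$ constraints independently. For each, pick a uniformly random original constraint and impose it on uniformly random copies of its two variables. Then delete all constraints that have an endpoint of degree more than $20D$. Satisfiability is clearly preserved.

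Each endpoint of a drawn constraint is uniform on its side. Given one drawn constraint, the expected number of others at either one of its endpoints is less than $D$. By Markov's inequality, the constraint is deleted with probability at most $1/10$. By Markov's inequality again, $m\ge DM/2$ constraints survive with probability at least $4/5$.

Suppose that $\varphi$ is unsatisfiable, and fix a labeling of the copies. Giving each original variable the label of a random copy shows that a drawn constraint is satisfied with probability at most $2^{-\gamma r}$. Let $C=\lceil20/\gamma\rceil$. The probability that at least $CM$ drawn constraints are satisfied is at most
\[
 \binom{DM}{CM}2^{-\gamma rCM}\le\bigl(3D\cdot2^{-\gamma r}\bigr)^{CM}\le2^{-\gamma rCM/2}\le2^{-10rM}.
\]
There are at most $2^{6rM}$ labelings. So, with probability at least $4/5-1/16>2/3$, we have $m\ge DM/2$ and every labeling satisfies fewer than $CM\le2Cm/D$ constraints. Take $C_0=2C$.
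\end{proof}

Encoded directly as a conflict graph, this 2-CSP could have inductive independence of order $D$. We instead spread its constraints over the $t$ levels of a binary tree, with weights that halve at each level of separation. The weights from a link to its ancestors then form a geometric series, which saves a factor of $t$ in $\rho$. In the other direction, the number of descendants doubles at each level and makes up for the decay.

\begin{lemma}\label{lem:tree}
Given $\varphi$ and integers $d\ge2$ and $t\ge1$, one can construct in randomized time $2^{O(t)}N^{O(\log(dt))}$ a choice instance with at most $2^tN^{O(\log(dt))}$ nodes, $\rho\le240d$ and $\tau\le320dt$. If $\varphi$ is satisfiable, then $\chi=1$. Otherwise $\chi\ge dt/(2C_0)$ with probability at least $2/3$. For $t=1$ the conflict graph is ordinary.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:csp} with $D=dt$. By K\H{o}nig's edge coloring theorem, the $m$ constraints split into $20dt$ matchings. Group the matchings into layers $E_0,\dots,E_{t-1}$, each of maximum degree at most $20d$.

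Take a complete binary tree with levels $0,\dots,t-1$, whose vertices we call \emph{sites}. For each site $v$ at level $i$ and each constraint $c\in E_i$, create a job $(v,c)$. Its options are the satisfying pairs of labels for $c$, and we say that they are located at $v$. Two options \defn{clash} if they give different labels to some variable. For an option $e$ at site $u$ and an option $f$ at site $v$, let
\[
 W(e,f)=
 \begin{cases}
 2^{1-s}&\text{if $e$ and $f$ clash and $v$ is the ancestor of $u$ at distance $s\ge0$,}\\
 0&\text{otherwise.}
 \end{cases}
\]
Order the options by decreasing level, breaking ties arbitrarily. The size and time bounds are immediate.

Clashing options at the same site ($s=0$) have weight 2 in both directions. In particular, the graph is ordinary when $t=1$. For any $t$, a feasible set $I$ has no clash within a site, so it has at most one option from each job. An option labels two variables, and these occur in at most $40d$ constraints of any layer. Therefore,
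\begin{equation}\label{eq:site}
 \text{any option clashes with at most $40d$ members of $I$ at any one site.}
\end{equation}

\emph{Parameters.} Let $e$ be an option at site $u$, and let $I$ be feasible. The site $u$ has at most one ancestor at each distance, so (\ref{eq:site}) gives $W(e,I)\le40d\sum_{s\ge0}2^{1-s}=160d$. If $e\prec I$, then $I$ has no option strictly below $u$, so $W(I,e)\le80d$. Thus $\rho\le240d$. For any feasible $I$, since $u$ has at most $2^s$ descendants at distance $s$, we have
\[
 W(I,e)\le\sum_{s=0}^{t-1}2^s\cdot40d\cdot2^{1-s}=80dt .
\]
Thus $\tau\le\rho+\sigma(1)\le320dt$.

\emph{Satisfiable case.} A satisfying labeling gives a selection without clashes, so $\chi=1$.

\emph{Unsatisfiable case.} Assume that the conclusion of Lemma~\ref{lem:csp} holds. Let $R$ be a uniformly random root-to-leaf path. For a set $I$ of options, let $I_R$ consist of its members located on $R$. We claim that
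\begin{equation}\label{eq:path}
 \E|I_R|\le2C_0m/D\qquad\text{for every feasible set $I$.}
\end{equation}

Let $f\in I$ be located at $v$, and condition on $v\in R$. A descendant of $v$ at distance $s$ then lies on $R$ with probability $2^{-s}$. So the expected number of members of $I_R$ that lie strictly below $v$ and clash with $f$ is $W(I,f)/2\le1/2$.

Delete from $I_R$ every option that clashes with a member of $I_R$ strictly below it, and call the remaining set $I'$. Each option of $I$ survives with probability at least $1/2$, given that its site is on $R$. Hence $\E|I'|\ge\E|I_R|/2$. No two options of $I'$ clash, so they all agree with one labeling. They also belong to distinct constraints, because each constraint has exactly one job on $R$. That labeling thus satisfies at least $|I'|$ constraints, and so $|I'|\le C_0m/D$. This proves (\ref{eq:path}).

A selection has exactly $m$ options on every root-to-leaf path. Summing (\ref{eq:path}) over its color classes shows that it needs at least $D/(2C_0)$ colors.
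\end{proof}

\begin{theorem}\label{thm:frachard}
There is an absolute constant $c>0$ for which the following holds. Let $\epsilon\in(0,1)$, and let $a(n)$ and $b(n)$ be integer functions, computable in time polynomial in $n$, such that for all large $n$,
\[
 640\le a(n)\le2^{(\log n)^{1-\epsilon}}\qquad\text{and}\qquad a(n)\le b(n)\le a(n)\log n .
\]
Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\polylog N})$, no polynomial-time algorithm for {\ourprob} achieves the ratio $c\cdot b(n)$ on instances with $\rho\le a(n)$ and $\tau\le b(n)$. If $b=a$, this holds even for ordinary conflict graphs.
\end{theorem}

\begin{proof}
Given $\varphi$, let $n=2^{\lceil(\log N)^{2/\epsilon}\rceil}$, $a=a(n)$ and $b=b(n)$. Apply Lemma~\ref{lem:tree} with
\[
 d=\lfloor a/320\rfloor\qquad\text{and}\qquad t=\max\{1,\lfloor b/(2a)\rfloor\}.
\]
Then $\rho\le a$ and $\tau\le at\le b$, and $t=1$ if $b=a$. The logarithm of the number of nodes is at most
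\[
 t+O(\log N\cdot\log b)\le\tfrac12\log n+O\bigl((\log n)^{1-\epsilon/2}\bigr),
\]
so for large $N$ we can pad the instance to exactly $n$ nodes.

Since $d\ge a/640$ and $t\ge b/(4a)$, the two cases of the lemma are $\chi=1$ and, with probability at least $2/3$, $\chi\ge b/(5120C_0)$. For any $c<1/(5120C_0)$, an algorithm with ratio $cb$ tells them apart. The total running time is $n^{O(1)}=2^{\polylog N}$.
\end{proof}

Taking $b=\lfloor a\log n\rfloor$ gives the $\Omega(\rho\log n)$-hardness stated in the introduction.

More generally, consider any class of instances defined by bounds $a$ and $b$ as in Thm.~\ref{thm:frachard}. It contains the instances of Thm.~\ref{thm:graphhard}, which have $\rho=\tau\le8$. If $b\le(\log n)^{1-\epsilon}$, then $g(b)=O(\log n/\log\log n)$, and Thm.~\ref{thm:graphhard}(c) applies. If $b\ge\log n$, then $g(b)=O(b)$, and Thm.~\ref{thm:frachard} applies. In both ranges, the ratio of Thm.~\ref{thm:main} has the optimal order of growth on the class, under the respective assumption.

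\section{Implications for the SINR Model}
\label{sec:sinr}

In the SINR model the nodes lie in a metric space with distance function $d$. A link $f$ has a sender $s_f$, a receiver $r_f$, a length $\ell_f=d(s_f,r_f)>0$ and a power $P_f$. A set $S$ is feasible if every $e\in S$ satisfies
\[
 \frac{P_e}{\ell_e^\alpha}\ \ge\ \beta\Bigl(\nu+\sum_{f\in S\setminus\{e\}}\frac{P_f}{d(s_f,r_e)^\alpha}\Bigr),
\]
where the path loss $\alpha>0$, the threshold $\beta\ge1$ and the noise $\nu\ge0$ are constants. We allow an arbitrary set of available links. Each link is scheduled in its given direction, while the tree is spanning in the undirected sense. A pair of nodes that can be used in either direction is entered as two parallel links. For both of the power regimes below, the ratio obtained in~\cite{HKMT18} is $O(\log n)$.

\mypar{Linear power}
Here $P_f=P_0\ell_f^\alpha$ for a constant $P_0>\beta\nu$. Feasibility is then described by the weights
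\[
 W(f,e)=\kappa\Bigl(\frac{\ell_f}{d(s_f,r_e)}\Bigr)^\alpha\quad(f\ne e),\qquad\text{where }\kappa=\frac{\beta}{1-\beta\nu/P_0}\ge1 .
\]
We take these weights to be given in the input, with the value $\infty$ when the distance is zero.

\begin{corollary}
In the SINR model with linear power, in any metric space, one can find in polynomial time a spanning tree and a schedule for it with $O(\chi+\log n)$ slots. The approximation ratio is $O(\log n/\log\log n)$.
\end{corollary}

\begin{proof}
By Prop.~\ref{prop:width}, it suffices to show that $A(e,f)=\min\{2,W(f,e)\}$ is a load matrix of constant width. Property (L1) is immediate. Property (L2) is essentially due to Fangh\"anel, Kesselheim and V\"ocking~\cite{FKV11}, and we recall the argument.

Let $I$ be a nonempty feasible set. We may assume that $e\notin I$. Let $h\in I$ be the link whose receiver is nearest to $r_e$, at distance $d_0$. If $f\in I\setminus\{h\}$ has $d(s_f,r_e)\ge d_0/2$, then $d(s_f,r_h)\le3d(s_f,r_e)$, and so $W(f,e)\le3^\alpha W(f,h)$. These links and $h$ together contribute at most $3^\alpha+2$ to $A(e,I)$.

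Each remaining link $f$ has $d(s_f,r_e)<d_0/2$ and $d(r_f,r_e)\ge d_0$, hence $\ell_f>d_0/2$. If there are any such links, let $h'$ be the shortest. Each of the others has $d(s_f,r_{h'})\le d_0+\ell_{h'}\le3\ell_f$, and so $W(f,h')\ge3^{-\alpha}$. By feasibility, there are at most $3^\alpha+1$ remaining links. In total, $A(e,I)\le3^{\alpha+1}+4$.
\end{proof}

\mypar{Global power control}
Now the powers may be chosen freely. Let $\Lambda$ be the ratio of the largest to the smallest link length. For links in the plane and $\alpha>2$, Halld\'orsson and Tonoyan~\cite{HT15} give a pairwise adjacency rule that defines an ordinary graph $G(L')$ on every link set $L'\subseteq L$, with three properties. The graph is $O(1)$-simplicial in the order of increasing length. Its independent sets are feasible under power control. Its chromatic number is at most $O(\log^*\Lambda)$ times the length of an optimal schedule of $L'$.

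For an optimal tree $T^*$, the subgraph of $G(L)$ induced by $T^*$ is $G(T^*)$, which can be colored with $O(\chi\log^*\Lambda)$ colors. Applying Thm.~\ref{thm:main} to the conflict graph $G(L)$ therefore gives the following.

\begin{corollary}
In the planar SINR model with $\alpha>2$ and global power control, one can find in polynomial time a spanning tree and a schedule for it with $O(\chi\log^*\Lambda+\log n)$ slots. The approximation ratio is $O(g(\log^*\Lambda))$, which is $O(\log n/\log\log n)$ when $\log^*\Lambda\le(\log n)^{1-\epsilon}$ for a fixed $\epsilon>0$.
\end{corollary}

\section{Open Issues}
\label{sec:open}

\begin{itemize}
\item The middle range: When $\tau$ lies between $(\log n)^{1-o(1)}$ and $o(\log n)$, our upper and lower bounds can differ, by a factor of at most $O(\log\log n)$. Is the ratio $O(\tau+\log n/\log\log n)$ attainable?
\item Weaker assumptions: Do Thm.~\ref{thm:graphhard}(c) and Thm.~\ref{thm:frachard} hold assuming only $\mathrm{P}\ne\mathrm{NP}$?
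\item Geometry: Our hard instances are abstract conflict graphs. Disk graphs and the SINR model may allow a smaller additive term.
\end{itemize}

\end{document}
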